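\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Learning sparse mixtures of noisy rankings\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of recovering a mixture of $k$ rankings of $n$ items from noisy samples. De, O'Donnell and Servedio gave $n^{O(\log k)}$-time algorithms for this task under symmetric, heat kernel and Cayley-Mallows noise. For each of these models we give an algorithm that runs in time $\poly(n,k)$ at every constant noise rate, under their assumption that no mixing weight is too small. If the noise leaves a $\mu$ fraction of the items in place, with $\mu\ge C(\log k)/n$, the running time is $\poly(n)\cdot k^{O(\log(2/\mu))}$. For symmetric and heat kernel noise we prove that this exponent is optimal up to a constant factor. For Cayley-Mallows noise we also close the gap between their upper and lower bounds near the parameters at which the mixture is not identifiable.
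\end{abstract}

\section{Introduction}

Suppose that a population is made up of $k$ groups, that each group has its own ranking of $n$ items, and that each individual reports a perturbed copy of the ranking of their group. We would like to recover the rankings and the sizes of the groups from the reports of random individuals. Formally, there is an unknown distribution $f$ on the symmetric group $\Sy_n$ which is \emph{$k$-sparse}, meaning $|\supp(f)|\le k$, and a known noise distribution $\K$ on $\Sy_n$. A sample is a product $\pi\sigma$ of independent draws $\pi\sim\K$ and $\sigma\sim f$, so its law is $\K*f$.

De, O'Donnell and Servedio \cite{DOS} solved this problem in time $n^{O(\log k)}$ for three families of noise. Their bound allows very heavy noise, but it does not improve when the noise is lighter. This paper shows that the exponent is governed by the noise rate and not by $n$.

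\subsection{The noise models}

The three models are those of \cite{DOS}. Each is a class function on $\Sy_n$.

\medskip
(A.) {\bf Symmetric noise.} Let $\cS_j$ be the law of a uniform permutation of a uniform $j$-element set $A\subseteq[n]$, with all other items fixed. For a probability vector $\overline p=(p_0,\dots,p_n)$ put $\cS_{\overline p}=\sum_jp_j\cS_j$.

\medskip
(B.) {\bf Heat kernel noise.} Let $\cH_t$ be the law of a product of $\mathsf{Poi}(t)$ independent uniform transpositions. An item is never touched with probability $e^{-2t/n}$.

\medskip
(C.) {\bf Cayley-Mallows (Ewens) noise.} For $\theta>0$ and $q=e^\theta$, let $\cM_\theta(\pi)$ be proportional to $q^{\mathrm{cycles}(\pi)}$. An item is fixed with probability $q/(q+n-1)$.

\subsection{Our results}

Throughout, $k\ge4$, $n\ge2$, $\log$ is to base $2$, and $C$ is a sufficiently large absolute constant. Arithmetic on real numbers has unit cost. As in \cite{DOS}, a distribution is \emph{$\eps$-heavy} if all its nonzero values exceed $\eps$. An algorithm \emph{learns under $\K$} if, given $k$, $\eps$, $\delta$, the noise parameters, and samples from $\K*f$ for an $\eps$-heavy $k$-sparse $f$, it outputs with probability $1-\delta$ a distribution $f'$ with $\dtv(f,f')\le\eps$.

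\begin{theorem}[Symmetric noise]\label{thm:sym}
Let $0<\mu,\kappa\le1$ satisfy $\mu n\ge C\log k$ and $\sum_{j\le(1-\mu)n}p_j\ge\kappa$. There is an algorithm that learns under $\cS_{\overline p}$ in time
\[\poly\big(n,\ k^{\log(2/\mu)},\ 1/\kappa,\ 1/\eps,\ \log(1/\delta)\big).\]
\end{theorem}

\begin{theorem}[Heat kernel noise]\label{thm:heat}
For every $t>0$ there is an algorithm that learns under $\cH_t$ in time $\poly(n,\ k^{1+t/n},\ 1/\eps,\ \log(1/\delta))$.
\end{theorem}

These bounds are polynomial when $\mu$ is constant and when $t=O(n)$. They become the bound $n^{O(\log k)}$ of \cite{DOS} at the other end of the range, where $\mu=C(\log k)/n$ and $\kappa=n^{-O(\log k)}$, or $t=\Theta(n\log n)$.

\begin{theorem}[Cayley-Mallows noise]\label{thm:mal}
There are algorithms that learn under $\cM_\theta$ with the following running times.
\begin{enumerate}
\item[(a)] If $q\ge C\log k$, time $\poly(n,\ k^{\log(2+n/q)},\ 1/\eps,\ \log(1/\delta))$.
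\item[(b)] For any $q$, time $\poly(n^{\log k},\ \eta^{-\sqrt{\log k/\log\log k}},\ 1/\eps,\ \log(1/\delta))$, provided $\eta>0$. Here $\eta$ is the minimum of $1/2$ and of $|q-j|$ over integers $1\le j\le C\log k/\log\log k$.
\end{enumerate}
\end{theorem}

The algorithm of \cite{DOS} has $\eta^{-\sqrt{\log k}}$ in its running time, with $j$ ranging up to $\log k$. That paper also proves, for each $j$ and infinitely many $k$, that $\eta^{-\Omega(\sqrt{\log k/\log\log k})}$ samples can be necessary when $|q-j|\le\eta\le1/2$. Part (b) shows that this lower bound has the right exponent.

Next we show that the exponents in Theorems~\ref{thm:sym} and~\ref{thm:heat} are optimal up to constant factors.

\begin{theorem}[Lower bounds]\label{thm:lb}
Let $n\ge12(\log k+1)$. There are distributions $f_0,f_1$ on $\Sy_n$ with disjoint supports, each uniform on at most $k$ permutations, such that:
\begin{enumerate}
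\item[(a)] if $\mu\le1/2$ and $p_j=0$ for all $j<(1-\mu)n$, then $\dtv(\cS_{\overline p}*f_0,\cS_{\overline p}*f_1)\le k^{-\log(1/(2\mu))}$;
\item[(b)] if $t\ge Cn$, then $\dtv(\cH_t*f_0,\cH_t*f_1)\le k^{-\Omega(t/n)}$.
\end{enumerate}
Hence learning requires $\Omega(k^{\log(1/(2\mu))})$ and $k^{\Omega(t/n)}$ samples respectively.
\end{theorem}

The method also gives a new result on the Boolean cube. Let $T_\mu$ be the noise operator that flips each bit independently with probability $(1-\mu)/2$.

\begin{theorem}\label{thm:cube}
For $0<\mu\le1$, every $k$-sparse $g:\{0,1\}^n\to\mathbb R$ satisfies $\|T_\mu g\|_1\ge k^{-O(\log(2/\mu))}\|g\|_1$.
\end{theorem}

This exponent is optimal as $\mu\to0$, since parity on a subcube of dimension $\lfloor\log k\rfloor$ contracts by exactly $\mu^{\lfloor\log k\rfloor}$.

\subsection{Relation to prior work}

The closest work is \cite{DOS}, and we know of no later improvement of its bounds. Mixtures of Mallows models under the Kendall distance were studied by Awasthi, Blum, Sheffet and Vijayaraghavan \cite{ABSV}, by Liu and Moitra \cite{LM}, and by Mao and Wu \cite{MW}. Those results concern a different noise distribution and give polynomial time for fixed $k$.

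\medskip\noindent{\bf Population recovery.} The analogous problem on the cube is noisy population recovery, introduced by Dvir, Rao, Wigderson and Yehudayoff \cite{DRWY}. For fixed $\mu$, Wigderson and Yehudayoff \cite{WY} obtained a dependence on $k$ of $k^{O(\log k)}$, and Lovett and Zhang \cite{LZ} reduced it to $k^{O(\log\log k)}$. De, Saks and Tang \cite{DST} reached $k^{\widetilde O(1/\mu^4)}$, which is the best earlier bound we know. Theorem~\ref{thm:cube} replaces this exponent by $O(\log(2/\mu))$ in the underlying inequality.

We borrow several ideas from this literature. Growing the support one coordinate at a time comes from \cite{DRWY,WY} and was adapted to permutations in \cite{DOS}. Filtering out distant points, and conjugating a local test by the noise, are due to \cite{LZ}. Inclusion-exclusion over the subsets of the nearby points is used in \cite{DST}. Other sources are credited where they are used.

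\subsection{Our techniques}

The main task is to show that noise cannot shrink the $\ell_1$ norm of a sparse signed function by much. Deleting a random half of the coordinates loses at most a factor $k$ and leaves the function $k$-sparse, so this step can be repeated. We deduce that a sparse function on a Hamming ball of radius $R\log k$ has an $O(\log k)$-way marginal of size $k^{-O(\log R)}$. A filter then reduces the general case to a ball with $R=\poly(1/\mu)$.

The difficulty with permutations is that the noise couples the coordinates, so the filter interferes with the marginal. Heat kernel and Cayley-Mallows noise have exact factorizations that remove this interference. For symmetric noise we instead build a filter that is an approximate eigenfunction of the degree operator, and invert the noise on such functions. Theorem~\ref{thm:mal}(b) needs a separate argument, which isolates a support point using only Young diagrams with short diagonals.

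\subsection{Discussion and future work}

Our algorithms keep the heaviness assumption of \cite{DOS}, although the norm inequalities do not use it. For Cayley-Mallows noise we do not claim that the factors $k^{\log(2+n/q)}$ and $n^{\log k}$ are necessary. It would be interesting to know whether polynomial time is possible there when $q$ is much smaller than $n$.

\section{Recovering sparse functions}

Put $L=\lceil\log k\rceil$ and $(u)_j=u(u-1)\cdots(u-j+1)$. Let $\Omega_\ell$ be the set of strings of $\ell$ distinct elements of $[n]$, so that $\Omega_n=\Sy_n$. A permutation acts on each entry of a string, and on functions by $(\pi g)(x)=g(\pi^{-1}x)$. We extend this action linearly. A noise distribution $\K$ is always a class function, so it acts self-adjointly and $\K\phi(x)=\E_{\pi\sim\K}\,\phi(\pi x)$.

An unadorned $\|\cdot\|$ is the supremum norm or the operator norm it induces. With $\langle g,F\rangle=\sum_xg(x)F(x)$ we have
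\begin{equation}\label{eq:dual}
|\langle g,F\rangle|\le\|\phi\|\,\|\K g\|_1+\|\K\phi-F\|\,\|g\|_1 .
\end{equation}
For a set $S$ of coordinates, the marginal of $g$ is $g_S(u)=\sum_{x:x_S=u}g(x)$. Taking marginals commutes with noise and does not increase the $\ell_1$ norm or the support size.

\begin{definition}
$\gamma_k(\K)$ is the minimum of $\|\K g\|_1$ over all $\ell\le n$ and all $k$-sparse $g:\Omega_\ell\to\mathbb R$ with $\|g\|_1=1$.
\end{definition}

\subsection{A structural result}

This subsection applies to strings over any finite alphabet. Given a reference string $x^*$, let $\Delta(x)=\{i:x_i\ne x^*_i\}$.

\begin{theorem}\label{thm:local}
Let $R\ge2$, and let $g\neq0$ be $k$-sparse with $|\Delta(x)|\le RL$ on its support. There are $x\in\supp(g)$ and $T\subseteq\Delta(x)$ with $|T|\le2L$ and $|g_T(x_T)|\ge R^{-11L}\|g\|_1$.
\end{theorem}

We first iterate the standard unbiased estimator of lossy population recovery \cite{DRWY}.

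\begin{claim}\label{clm:half}
If $g$ is $k$-sparse and $S$ contains each coordinate independently with probability $\nu=2^{-j}$, then $\E\|g_S\|_1\ge\nu^L\|g\|_1$.
\end{claim}

\begin{proof}
Let $j=1$ and let $x'$ maximize $|g|$. The sign $(-1)^{|\{i\in S:x_i\ne x'_i\}|}$ depends on $x$ only through $x_S$, and its mean is $\one[x=x']$. So $\E\|g_S\|_1\ge|g(x')|\ge\|g\|_1/k$. Since $g_S$ is again $k$-sparse, $j$ successive halvings lose at most a factor $k^j\le\nu^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Normalize $\|g\|_1=1$, and let $\nu$ be the power of $2$ with $1/(72R^2)<\nu\le1/(36R^2)$. A \emph{pattern} is a pair $(T,u)$ in which $u$ is a string on $T$ that differs from $x^*$ in every coordinate. For a string $y$ on $S$ that differs from $x^*$ exactly on $U$,
\[\one[x_S=y]=\one[x_U=y_U]\prod_{i\in S\setminus U}\Big(1-\sum_{v\ne x_i^*}\one[x_i=v]\Big).\]
Expanding writes $g_S(y)$ as a signed sum of values $g_T(u)$ over patterns with $T\subseteq S$. Each pattern occurs for $2^{|T|}$ strings $y$. By Claim~\ref{clm:half},
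\[\nu^L\le\sum_{(T,u)}(2\nu)^{|T|}|g_T(u)|.\]
Only patterns $(T,x_T)$ with $x\in\supp(g)$ and $T\subseteq\Delta(x)$ contribute. Those with $|T|>2L$ contribute at most
\[\sum_{s>2L}(2\nu eRL/s)^s\le\sum_{s>2L}(\sqrt\nu/2)^s\le\nu^L/4 .\]
The weights $(2\nu)^{|T|}$ of the others sum to at most $k(1+2\nu)^{RL}\le3^L$. So one of them has $|g_T(u)|\ge\frac34(\nu/3)^L\ge(288R^2)^{-L}\ge R^{-11L}$.
\end{proof}

\subsection{From norm inequalities to algorithms}

A \emph{test} is a randomized procedure that maps $y\in\Omega_\ell$ into $[-1,1]$. We identify it with its mean $\phi(y)$. Call $\K$ \emph{$(k,B)$-testable} if, given $X\subseteq\Omega_\ell$ with $|X|\le k$, one can list tests such that $\max_\phi|\langle\K g,\phi\rangle|\ge\|g\|_1/B$ for every $g$ supported on $X$. Listing the tests, running one, and sampling from $\K$ must each take time $\poly(n,k,B)$.

\begin{lemma}\label{lem:alg}
If $\K$ is $(k^2,B)$-testable, one can learn under $\K$ in time $\poly(n,k,B,1/\eps,\log(1/\delta))$.
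\end{lemma}

\begin{proof}
By conjugation invariance, a sample $y$ has $\Pr[y_i=v]=c f_{\{i\}}(v)+(1-c)/n$ for a number $c$ that can be estimated by simulating $\K$. Testability for a difference of two point masses on $\Omega_1$ gives $|c|\ge1/B$. By heaviness we can therefore find $\supp(f_{\{i\}})$ for every $i$.

Suppose we know $\supp(f_{[\ell-1]})$. Appending the elements of $\supp(f_{\{\ell\}})$ gives a set $X\subseteq\Omega_\ell$ of size at most $k^2$ that contains $\supp(f_{[\ell]})$. Put $\zeta=\eps/(12B)$. For each test $\phi$, estimate $\langle\K f_{[\ell]},\phi\rangle$ from the samples and each $\K\phi(x)$, $x\in X$, by simulation, all to within $\zeta$. By linear programming find a distribution $f'$ on $X$ that fits these estimates to within $2\zeta$; the distribution $f_{[\ell]}$ is feasible. Then $|\langle\K(f'-f_{[\ell]}),\phi\rangle|\le4\zeta$ for every test, so $\|f'-f_{[\ell]}\|_1\le\eps/3$. Hence $\supp(f_{[\ell]})=\{x:f'(x)>\eps/2\}$. At $\ell=n$ we output $f'$. Hoeffding's inequality and a union bound give the stated cost.
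\end{proof}

\begin{lemma}\label{lem:like}
If one can sample from $\K$ and compute $K(x,y)=\Pr[\pi x=y]$ for $x,y\in\Omega_\ell$ in time $\poly(n)$, then $\K$ is $(k,k/\gamma_k(\K)^2)$-testable.
\end{lemma}

\begin{proof}
Let $N(y)=\sum_{x\in X}K(x,y)$, and use the tests $\phi_x(y)=K(x,y)/N(y)$ for $x\in X$, with $0/0=0$. If $\|g\|_1=1$, then by Cauchy-Schwarz
\[\max_x|\langle\K g,\phi_x\rangle|\ge\sum_xg(x)\langle\K g,\phi_x\rangle=\sum_y\frac{(\K g)(y)^2}{N(y)}\ge\frac{\|\K g\|_1^2}{|X|}.\qedhere\]
\end{proof}

\section{Filtered marginals from noisy samples}\label{sec:filter}

Fix $X\subseteq\Omega_\ell$ with $|X|\le k$, a point $x^*\in X$, and an integer $a\ge a_0$, where $a_0$ is a sufficiently large absolute constant. Call $x\in X$ \emph{far} if $|\Delta(x)|>a^3L$, and \emph{near} otherwise. Let $V_I$ be the space of functions that depend only on the coordinates in $I$. It is invariant under $\Sy_n$. Let $Z_{i,v}$ be multiplication by the function $y\mapsto\one[y_i=v]$, and put $Z_{T,x}=\prod_{i\in T}Z_{i,x_i}$. Note that $Z_{i,v}$ commutes with every permutation that fixes $v$.

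\begin{lemma}\label{lem:signal}
Let $g$ be supported on $X$ with $\|g\|_1=1$, and let $x^*$ maximize $|g|$. Suppose that $\Upsilon(x^*)\ge1/a$ and $|\Upsilon(x)|\le a^{-40L}$ for all far $x$. Then $|\langle g,Z_{T,x}\Upsilon\rangle|\ge a^{-36L}$ for some near $x$ and some $T\subseteq\Delta(x)$ with $|T|\le2L$.
\end{lemma}

\begin{proof}
The restriction of $g\Upsilon$ to the near points has $\ell_1$ norm at least $1/(ak)\ge a^{-2L}$. By Theorem~\ref{thm:local} with $R=a^3$, it has a marginal value of the required form and of size at least $a^{-35L}$. The far points change this value by at most $a^{-40L}$.
\end{proof}

\subsection{The filter}

\begin{lemma}\label{lem:filter}
There is $\psi:\Omega_\ell\to\{0,1\}$, depending on at most $12n/a$ coordinates, such that for every noise distribution $\K$:
\begin{enumerate}
\item[(i)] $\K\psi(x^*)\ge\frac12\Pr_{\pi\sim\K}[\pi\text{ has at least }2n/a\text{ fixed points}]$;
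\item[(ii)] $\K\psi(x)\le2^{-aL}$ for every far $x$;
\item[(iii)] if a far point exists and $s\le n/(8a)$, then $\|\cS_{n-s}\psi\|\le2^{-aL}$.
\end{enumerate}
Without the bound on the number of coordinates, such a $\psi$ can be built and evaluated in time $\poly(n,k)$.
\end{lemma}

\begin{proof}
For far $x$, join $i,i'\in\Delta(x)$ when $x_i=x^*_{i'}$. This graph has no loops and has maximum degree at most $2$. Greedily choose an independent set $U'_x$ of size at least $a^3L/3$. The values of $x$ and of $x^*$ on $U'_x$ form disjoint sets.

Let $I$ contain each coordinate with probability $6/a$. By Markov's and Chernoff's inequalities, some outcome has $|I|\le12n/a$ and $|I\cap U'_x|\ge a^2L$ for all far $x$. For the efficient version take $I=[\ell]$. Fix $U_x\subseteq I\cap U'_x$ of size $a^2L$, and put $h=aL$. Let $\psi(y)=1$ if and only if, for every far $x$, the string $y$ agrees with $x^*$ in at least $h$ coordinates of $U_x$.

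(i) Given its size, the fixed set of $\pi$ is uniform. If that size is at least $2n/a$, the number of agreements of $\pi x^*$ with $x^*$ in $U_x$ is hypergeometric with mean at least $2h$. It is below $h$ with probability at most $e^{-h/4}\le1/(2k)$. Take a union bound.

(ii) Let $H\subseteq U_x$ have size $h$. Conjugating by permutations that fix the entries of $x_H$ shows that $\pi x_H$ is equally likely to be any of the $(n-h)_h$ strings avoiding those entries. One such string is $x^*_H$. Since $h\le|U_x|\le n/2$, we get $\K\psi(x)\le\binom{|U_x|}h/(n-h)_h\le1/h!\le2^{-h}$.

(iii) Here $n>a^3L$. Fix a far $x$, a set $H\subseteq U_x$ of size $h$, and any $y\in\Omega_\ell$. The probability that exactly $b$ specified entries of $y_H$ lie outside the shuffled set is at most $(s/n)^b$. Given this, the others go to prescribed values with probability at most $(2/n)^{h-b}$. So $\Pr[\pi y_H=x^*_H]\le((s+2)/n)^h$. There are at most $(ea)^h$ sets $H$, and $ea(s+2)/n\le1/2$.
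\end{proof}

\subsection{Noise that factors}

\begin{lemma}\label{lem:factor}
Suppose that $\K$ fixes each item with probability at least $4/a$. Suppose also that for each $v$ we have $\K=\cB_v\cA_v$ in the group algebra, where $\cB_v$ is supported on permutations fixing $v$, and $\cA_v$ is invertible on $V_I$ with $\|\cA_v\|\,\|\cA_v^{-1}\|\le a^2$ whenever $|I|\le12n/a+2L$. Then $\gamma_k(\K)\ge a^{-40L}$.
\end{lemma}

\begin{proof}
Let $g,x^*$ be as in Lemma~\ref{lem:signal}. The expected fraction of fixed points is at least $4/a$, so this fraction is at least $2/a$ with probability at least $2/a$. Thus Lemma~\ref{lem:signal} applies to $\Upsilon=\K\psi$ and gives $T$ and $x$. Let $I$ consist of $T$ and the coordinates on which $\psi$ depends. On $V_I$ we have $Z_{i,v}\K=\cB_vZ_{i,v}\cA_v=\K\cA_v^{-1}Z_{i,v}\cA_v$ for $i\in T$. Therefore
\begin{equation}\label{eq:test}
Z_{T,x}\Upsilon=\K\phi,\qquad\text{where }\phi=\prod_{i\in T}\big(\cA_{x_i}^{-1}Z_{i,x_i}\cA_{x_i}\big)\psi
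\end{equation}
and the factors are taken in any fixed order. Since $\|\phi\|\le a^{4L}$, inequality \eqref{eq:dual} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Lemma~\ref{lem:signal} holds unchanged on the cube. Take $a=\lceil a_0/\mu\rceil$. As in \cite{LZ}, let $\psi(y)$ indicate that $y$ is strictly closer to $x^*$ than to every far point. By Hoeffding's inequality, the comparison between $x^*$ and a far $x$ errs on a noisy copy of either with probability at most $e^{-\mu^2a^3L/2}\le2^{-aL}$. So Lemma~\ref{lem:signal} applies to $T_\mu\psi$. Equation \eqref{eq:test} holds with $\cA_{x_i}$ replaced by the noise on bit $i$, whose inverse has norm $1/\mu\le a$. Hence $\|T_\mu g\|_1\ge a^{-38L}\|g\|_1$.
\end{proof}

The next estimate is our reason for limiting the number of coordinates of the filter.

\begin{lemma}\label{lem:star}
Let $2\le i\le n$ and $v\in[i]$. Let $P$ be the average of the transpositions $(v\,w)$ over $w\in[i]\setminus\{v\}$. If $|I|\le m$ and $m\ge1$, then $\|P^2-P\|\le6m/(i-1)$ on $V_I$.
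\end{lemma}

\begin{proof}
If $w\ne w'$ and neither occurs in $x_I$, then $(v\,w')(v\,w)x_I=(v\,w)x_I$. For independent uniform $w,w'$ this condition fails with probability at most $(2m+1)/(i-1)$.
\end{proof}

We write $P_v$ for this operator when $i=n$.

\section{Stability under symmetric noise}

The main result of this section is the following.

\begin{lemma}\label{lem:sym}
Under the hypotheses of Theorem~\ref{thm:sym}, $\gamma_k(\cS_{\overline p})\ge\kappa^{O(1)}k^{-O(\log(2/\mu))}$.
\end{lemma}

\subsection{Setup}

We work on $V=V_I$, where $|I|\le m$ for an integer $1\le m\le\beta n$, and $\beta$ is a sufficiently small absolute constant. Implied constants in this subsection do not depend on $\beta$. The background we use is in Appendix~\ref{app}.

Let $Y_i=\sum_{w<i}(w\,i)$ be the Jucys-Murphy elements. Let $\Lambda_i$ act on each $\Sy_i$-isotypic component as the length of the first row of its diagram. These operators are all diagonal in the tableau basis, and $Q_i=\Lambda_i-\Lambda_{i-1}$ projects onto the tableaux with $i$ in the first row. The \emph{degree operator} is $D=n-\Lambda_n$. We need bounds on these operators in the supremum norm, which their eigenvalues alone do not give.

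\begin{claim}\label{clm:ops}
There is an absolute constant $C_0\in\mathbb N$ such that, for $C_0m\le i\le n$,
\[\|Q_i\|\le2,\qquad\|(1-Q_i)Y_i\|=O(m),\qquad\|i-\Lambda_i\|=O(m).\]
\end{claim}

\begin{proof}
As an $\Sy_i$-module, $V$ is a sum of permutation modules on tuples of length at most $m$. So its diagrams have at most $m$ boxes outside the first row. The content of box $i$ is at least $i-m-1$ if the box is in the first row, and lies in $[-m,m]$ otherwise. With $P=Y_i/(i-1)$, it follows that
\[2Q_i-1=\mathrm{sign}(2P-1)=(2P-1)\big(1+4(P^2-P)\big)^{-1/2}.\]
By Lemma~\ref{lem:star} and the binomial series, both $Q_i$ and $Q_iP$ are within $O(m/i)$ of $P$. This gives the first two bounds.

For the third, average the identity $(\Lambda_i-1)Q_i=(i-1)Q_iP$ over conjugation by $\Sy_i$, which preserves norms and fixes $\Lambda_i$. The average of $P$ is a uniform transposition in $\Sy_i$, which changes $x_I$ with probability at most $2m/i$. So the averages of $Q_i$ and $Q_iP$ are both within $O(m/i)$ of the identity. Inverting the first average gives $\|(\Lambda_i-1)/(i-1)-1\|=O(m/i)$.
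\end{proof}

Next we show that symmetric noise is close to a function of $D$. Put $\varphi_j(d)=(n-d)_j/(n)_j$.

\begin{lemma}\label{lem:decomp}
There are operators $\omega,\cE_0,\dots,\cE_n$, each scalar on every $\Sy_n$-isotypic component of $V$, such that
\[\cS_j=\omega\,\varphi_j(D)+\cE_j,\qquad\|\omega-1\|\le\tfrac1{10},\qquad\|\cE_j\|\le10^{-j-1},\qquad\cE_j=0\text{ for }j\ge m .\]
\end{lemma}

\begin{proof}
Let $G(w)$ act on the component $\lambda$ as
\[\prod_{r\ge2}\frac{w+r-1}{w+r-1-\lambda_r}=\prod_{\square}\frac{w-c(\square)}{w-c(\square)-1},\]
where $\square$ ranges over the boxes outside the first row and $c$ denotes content. For $|w|=n/100$ we have $G(w)=\exp\big(\sum_{s\ge1}B_s/(sw^s)\big)$, where $B_s$ acts as $\sum_\square\big((c(\square)+1)^s-c(\square)^s\big)$. Here $B_1=D$ has norm $O(m)$. With $n_0=C_0m$,
\[B_s=\sum_{i\le n_0}\big((Y_i+1)^s-Y_i^s\big)-\Lambda_{n_0}^s+\sum_{i>n_0}(1-Q_i)\big((Y_i+1)^s-Y_i^s\big).\]
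Claim~\ref{clm:ops} and $\|Y_i\|\le i-1$ give $\|B_s\|\le n\,(O(m))^{s-1}$ for $s\ge2$. So the exponent has norm $O(\beta)$, and $\|G(w)\|\le2$ on this circle. Also $\|(w-\Lambda_n)^{-1}\|\le2/n$ there, by a Neumann series.

Fact~\ref{fact:oo} says that $\sum_j\cS_j\,(n)_j/(w)_{j+1}=G(w)(w-\Lambda_n)^{-1}$. Multiply by $(w)_j/(n)_j$ and take the sum of all residues. On the left this gives $\cS_j$, because $(w)_j/(w)_{j'+1}$ has total residue $\one[j=j']$. On the right, the pole at $\lambda_1$ contributes $\omega\varphi_j(D)$, where $\omega$ acts as $G(\lambda_1)$. The other poles contribute
\[\cE_j=\frac1{2\pi\mathrm i}\oint_{|w|=n/100}G(w)\,(w-\Lambda_n)^{-1}\frac{(w)_j}{(n)_j}\,dw .\]
For $j<m$ we have $|(w)_j|/(n)_j\le10^{-j}$ on the circle, so $\|\cE_j\|\le10^{-j}/25$.

The possible poles of $G$ are the distinct integers $\lambda_r-r+1\le m-1$, for nonempty rows $r\ge2$. The negative ones are cancelled by the numerator. So for $j\ge m$ the factor $(w)_j$ removes every pole, and $\cE_j=0$. Finally, the case $j=0$ reads $1=\omega+\cE_0$.
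\end{proof}

This lets us invert the noise on approximate eigenfunctions of $D$.

\begin{lemma}\label{lem:invert}
Let $F\in V$ satisfy $\|(D-z)F\|\le\xi$ for an integer $0\le z\le\mu n/4$, with $\xi=0$ if $z=0$. Then $\Phi=\sum_jp_j\varphi_j(z)$ is at least $\kappa(\mu/2)^z$, and there is $\phi$ with
\[\|\phi\|\le2\|F\|/\Phi,\qquad\|\cS_{\overline p}\phi-F\|\le3e^z\xi/\Phi .\]
\end{lemma}

\begin{proof}
We have $\varphi_j(z)=(n-j)_z/(n)_z\ge0$, and this is at least $(\mu/2)^z$ for $j\le(1-\mu)n$. This gives the bound on $\Phi$.

Let $r_j=(\varphi_j(D)-\varphi_j(z))F$, so that $r_0=0$. We claim that $\|r_j\|\le2e^z\xi$. This is clear if $\xi=0$, so let $z\ge1$. With $s=n-j$ we have $\varphi_{j+1}(d)=\varphi_j(d)(1-d/s)$, and hence
\[r_{j+1}=(1-z/s)\,r_j-s^{-1}\varphi_j(D)(D-z)F .\]
Lemma~\ref{lem:decomp} gives $\|\varphi_j(D)\|\le2$. While $s\ge z$, induction gives $\|r_{j+1}\|\le2\xi/z$. In each of the remaining $z-1$ steps, $\|r_{j+1}\|\le(z/s)(\|r_j\|+2\xi/z)$. The claim follows since $z^{z-1}/(z-1)!\le e^z$.

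Let $N=\omega\Phi+\sum_jp_j\cE_j$. For $j<m$ we have $\varphi_j(z)\ge2^{-j}$, so $\|\sum_jp_j\cE_j\|\le\Phi/10$. Thus $\|N/\Phi-1\|\le1/5$ and $\|N^{-1}\|\le5/(4\Phi)$. Finally, $\cS_{\overline p}F=NF+\omega\sum_jp_jr_j$, and $N$ commutes with $\cS_{\overline p}$. Take $\phi=N^{-1}F$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sym}}

Let $g,x^*$ be as in Lemma~\ref{lem:signal}. Take $a=\lceil a_0\mu^{-2}\kappa^{-1/L}\rceil$ and $m=\lceil12n/a\rceil+2L$. For large $a_0$ and $C$ we have $m\le\beta n$ and $102L\le\mu n/4$.

\medskip\noindent{\bf Step 1: a filter that is almost an eigenfunction.} If there is no far point, take $\Upsilon=1$ and $z=0$, so that $(D-z)\Upsilon=0$. Otherwise $n>a^3L$. Take $\psi$ from Lemma~\ref{lem:filter} and put
\[z=100L,\quad s_0=\Big\lfloor\frac n{8a}\Big\rfloor,\quad s_1=\Big\lceil\frac{2n}a\Big\rceil,\quad s_2=\Big\lfloor\frac n2\Big\rfloor,\qquad\Upsilon=(s_1)_z\sum_{s=s_0+1}^{s_2}\frac z{(s)_{z+1}}\,\cS_{n-s}\psi .\]
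Since $n/a>a^2L$, we have $(s_1)_z/(s_0)_z\le20^z$ and $(s_1)_z/(s_2)_z\le(5/a)^z$.

The weights telescope, as $z/(s)_{z+1}=1/(s-1)_z-1/(s)_z$. Their total is at most $20^z$, and the total over $s>s_1$ is at least $1/2$. Hence $\|\Upsilon\|\le20^z$. By Lemma~\ref{lem:filter}, $\Upsilon(x^*)\ge1/4$, and $0\le\Upsilon(x)\le20^z2^{-aL}\le a^{-40L}$ for far $x$.

For $1\le s\le s_2$, Lemma~\ref{lem:decomp} gives $D\cS_{n-s}=s(\cS_{n-s}-\cS_{n-s+1})$. For $s>z$ this can be written as
\[(D-z)\frac{\cS_{n-s}}{(s)_{z+1}}=\frac{\cS_{n-s}}{(s)_z}-\frac{\cS_{n-s+1}}{(s-1)_z}.\]
Summing over $s$ and using Lemma~\ref{lem:filter}(iii) at the endpoint $s_0$,
\[\|(D-z)\Upsilon\|\le z\big((5/a)^z+20^z2^{-aL}\big)\le2^{O(L)}a^{-100L}.\]

In either case Lemma~\ref{lem:signal} gives $T$ and $x$ with $|\langle g,Z_{T,x}\Upsilon\rangle|\ge a^{-36L}$. From now on $I$ consists of $T$ and the coordinates on which $\Upsilon$ depends, so $|I|\le m$.

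\medskip\noindent{\bf Step 2: multiplying by the pattern.} Fix $i\in T$ and $v=x_i$. Let $Q$ and $\Lambda'$ be the conjugates of $Q_n$ and $\Lambda_{n-1}$ by a permutation sending $n$ to $v$. Then $D=n-\Lambda'-Q$. The operator $\Lambda'$ commutes with $Q$. It also commutes with $Z_{i,v}$, because it lies in the group algebra of the stabilizer of $v$.

Write $Z_{i,v}$ as the sum of the four operators $Z'=Q'Z_{i,v}Q''$ with $Q',Q''\in\{Q,1-Q\}$. Each has norm at most $9$ and satisfies $DZ'=Z'(D+u)$ for some $u\in\{-1,0,1\}$. Consequently $Z_{T,x}\Upsilon$ is a sum of at most $4^{2L}$ functions $F$, each with an integer $z'\in[z-2L,z+2L]$ such that
\[\|F\|\le9^{2L}\|\Upsilon\|,\qquad\|(D-z')F\|\le9^{2L}\|(D-z)\Upsilon\| .\]
When $z=0$ the pieces with $z'<0$ vanish, since $D$ has no negative eigenvalue.

\medskip\noindent{\bf Step 3: inverting the noise.} Apply Lemma~\ref{lem:invert} to each remaining piece. Since $z'\le102L$, we have $\Phi\ge a^{-L-z'/2}\ge a^{-52L}$. Adding the results gives $\phi$ with
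\[\|\phi\|\le2^{O(L)}a^{52L}\le a^{53L},\qquad\|\cS_{\overline p}\phi-Z_{T,x}\Upsilon\|\le2^{O(L)}a^{-48L}\le a^{-40L}.\]
By \eqref{eq:dual}, $\|\cS_{\overline p}g\|_1\ge a^{-90L}$. This proves the lemma.\qed

\section{Stability under heat kernel noise}

For this model we construct the tests explicitly, which avoids having to evaluate $\cH_t$.

\begin{lemma}\label{lem:heat}
$\cH_t$ is $(k,k^{O(1+t/n)})$-testable.
\end{lemma}

\begin{proof}
Put $s=2t/n$ and $a=\lceil a_0e^s\rceil$. We have $\cH_t=\exp\big(t\binom n2^{-1}\sum_\tau(\tau-1)\big)$, where $\tau$ ranges over transpositions. Those that move $v$ contribute $s(P_v-1)$ to the exponent, and this commutes with all the others. So $\cH_t=\cB_v\cA_v$, where $\cB_v$ is supported on permutations fixing $v$ and $\cA_v=e^{s(P_v-1)}$. For $N\sim\mathsf{Poi}(s)$,
\[\cA_v=\E[P_v^N],\qquad\cA_v^{-1}=e^{2s}\,\E[(-P_v)^N].\]
Thus the hypotheses of Lemma~\ref{lem:factor} hold with no restriction on $I$, and its proof works with the efficient version of $\psi$.

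As tests take $e^{-2s|T|}\phi$, with $\phi$ as in \eqref{eq:test}, for all $x^*\in X$, all near $x$, and all $T\subseteq\Delta(x)$ with $|T|\le2L$. There are at most $k^2(ea^3/2)^{2L}=a^{O(L)}$ of them. For every $g$ supported on $X$, one of them has inner product at least $a^{-40L}\|g\|_1$ in absolute value with $\cH_tg$.

To run a test on $y$, read the factors in \eqref{eq:test} from left to right. For $\cA_v$, apply $N\sim\mathsf{Poi}(s)$ random transpositions $(v\,w)$ to the current string. For $e^{-2s}\cA_v^{-1}$, do the same and record the sign $(-1)^N$. For $Z_{i,v}$, output $0$ unless the current string has $v$ in coordinate $i$. At the end, output $\psi$ of the current string times the product of the signs. The Poisson draws, here and in sampling from $\cH_t$, can be truncated with negligible error.
\end{proof}

\section{Stability under Cayley-Mallows noise}

\begin{lemma}\label{lem:mal}
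(a) If $q\ge48L$, then $\gamma_k(\cM_\theta)\ge k^{-O(\log(2+n/q))}$.

(b) With $\eta$ as in Theorem~\ref{thm:mal}, $\gamma_k(\cM_\theta)\ge n^{-O(\log k)}\eta^{O(\sqrt{\log k/\log\log k})}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:mal}(a)}

Take $a=\lceil a_0(1+n/q)\rceil$, so that $m=12n/a+2L\le q/12$. Put $N=n-1$. By Fact~\ref{fact:jm} and conjugation, $\cM_\theta=\cB_v\cA_v$ with $\cA_v=q+NP_v$ and $\cB_v$ supported on permutations fixing $v$. Now
\[(q+NP_v)(q+N-NP_v)=q(q+N)+N^2(P_v-P_v^2).\]
On $V_I$ with $|I|\le m$, Lemma~\ref{lem:star} bounds the norm of the last term by $6mN\le q(q+N)/2$. So $\cA_v$ is invertible there, with $\|\cA_v^{-1}\|\le2(q+2N)/(q(q+N))\le4/q$. Hence $\|\cA_v\|\,\|\cA_v^{-1}\|\le4(1+n/q)\le a^2$, and Lemma~\ref{lem:factor} applies.\qed

\subsection{Proof of Lemma~\ref{lem:mal}(b)}

By Theorem~\ref{thm:local} with $R=n$, we may pass to a marginal on $\ell\le2L$ coordinates at the cost of a factor $n^{11L}$. So let $g$ be $k$-sparse on $\Omega_\ell$, with support $X$ and $\|g\|_1=1$. Put
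\[b=\lceil L^{1/3}\rceil,\qquad u=20b,\qquad r=\log k/\log b=O(\log k/\log\log k).\]

\noindent{\bf A weight that suppresses short cycles.} Define complex numbers $\alpha_1,\dots,\alpha_u$ by $\prod_i(1+\alpha_iz)=\sum_{j\le u}z^j/j!$, and put $\mathsf p_j=\sum_i\alpha_i^j\in\mathbb R$. Taking logarithms gives $\mathsf p_1=1$ and $\mathsf p_2=\dots=\mathsf p_u=0$. For $|z|\le u/10$, the polynomial differs from $e^z$ by at most $\sum_{j>u}(e/10)^j<e^{-u/10}$, so it has no root there. Hence $|\alpha_i|\le10/u$ and $|\mathsf p_j|\le u(2b)^{-j}$.

\medskip\noindent{\bf Isolating a point.} The following choice is in the spirit of partial identification \cite{WY} and of Saks's argument in \cite{DOS}. Call $T$ \emph{rare for} $y\in X$ if at most $kb^{-|T|}$ points of $X$ agree with $y$ on $T$. The empty set is rare. Let $\rho(y)\le r$ be the largest size of a rare set for $y$. Choose $x\in X$ to maximize $|g(x)|n^{2\rho(x)}$, so that $|g(x)|\ge n^{-2r}/k$. Let $T$ be rare for $x$ with $|T|=\rho(x)$.

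If $y=x\circ\sigma$ for some $\sigma\in\Sy_\ell$ fixing $T$ pointwise, let $F(y)$ be the product of $\mathsf p_{|c|}$ over the cycles $c$ of $\sigma$. Otherwise let $F(y)=0$. Then $F(x)=1$ and $\|F\|\le1$. We claim that
\begin{equation}\label{eq:iso}
|\langle g,F\rangle|\ge|g(x)|/2 .
\end{equation}

Let $y\in X\setminus\{x\}$ have $F(y)\ne0$. Then $T$ is rare for $y$. Let $T'\supseteq T$ be an inclusion-maximal rare set for $y$. By the choice of $x$, $|g(y)|\le|g(x)|n^{-2|T'\setminus T|}$. Group these points $y$ according to $(T',y_{T'})$.

At most $kb^{-|T'|}$ points agree with $y$ on $T'$, while for $i\notin T'$ more than $kb^{-|T'|-1}$ agree with it on $T'\cup\{i\}$. So within one group each $y_i$ takes at most $b$ values. The corresponding $\sigma$ are therefore unions of disjoint cycles in a fixed digraph on $[\ell]$ of out-degree at most $b$. This digraph has at most $\ell b^j$ cycles of length $j$. Using $\ell\le2b^3$, the sum of $|F(y)|$ over the group is at most
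\[\exp\Big(\sum_{j>u}\ell b^j|\mathsf p_j|\Big)-1\le\exp(\ell u2^{-u})-1\le1/8 .\]
The sum of $n^{-2|T'\setminus T|}$ over all groups is at most $(1+1/n)^\ell\le e$. Since $e/8<1/2$, this proves \eqref{eq:iso}.

\medskip\noindent{\bf Inverting the noise.} A colouring is invariant under $\sigma$ exactly when it is constant on each cycle. Hence
\[F(y)=\sum_{\chi:[\ell]\setminus T\to[u]}\Big(\prod_i\alpha_{\chi(i)}\Big)\,\one\big[y_T=x_T,\text{ and }y(B)=x(B)\text{ as sets for each colour class }B\big].\]
Each indicator depends only on an ordered partition of $[n]$ into $|T|$ singletons and at most $u+1$ other blocks. By Fact~\ref{fact:young}, $F$ lies in the components $\lambda$ that have at most $\ell$ boxes below the first row and at most $r$ boxes below row $u+1$.

Such a diagram has at most $u+1+r=O(\log k/\log\log k)$ rows. Each of its diagonals has at most $u+1+\sqrt r$ boxes, because $s$ boxes of a diagonal below row $u+1$ span an $s\times s$ square. By Fact~\ref{fact:jm}, as in \cite{DOS}, the eigenvalue of $\cM_\theta$ on $\lambda$ is
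\[\frac{\prod_{\square\text{ outside the first row}}(q+c(\square))}{(q+n-1)_{n-\lambda_1}} .\]
At most one content $c$ has $|q+c|<1/2$, and for it $|q+c|/(q+n)\ge\eta/(6n)$. Every other content has $|q+c|/(q+n)\ge1/(6n)$. So the eigenvalue has absolute value at least $\zeta=(6n)^{-\ell}\eta^{u+1+\sqrt r}$.

The components are orthogonal. If $\eta>0$, we get $F=\cM_\theta\phi$ with $\|\phi\|\le\|\phi\|_2\le\|F\|_2/\zeta\le n^{\ell/2}/\zeta$. Since $u+1+\sqrt r=O(\sqrt{\log k/\log\log k})$, the result follows from \eqref{eq:dual} and \eqref{eq:iso}.\qed

\section{Our positive results: assembling the algorithms}

We apply the preceding lemmas with $k^2$ in place of $k$, which changes only the constants, and then use Lemma~\ref{lem:alg}.

\medskip\noindent{\bf Symmetric noise.} Sampling is immediate from the definition. Let $x,y\in\Omega_\ell$ agree in $c$ coordinates, and let $b$ be the total number of distinct values they take in the other coordinates. Summing over the number $r$ of agreeing values in the shuffled set gives
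\[K(x,y)=\sum_jp_j\binom nj^{-1}\sum_{r=0}^{j-b}\binom cr\binom{n-b-c}{j-b-r}\frac1{(j)_{\ell-c+r}} .\]
So Lemmas~\ref{lem:sym} and~\ref{lem:like} give Theorem~\ref{thm:sym}.

\medskip\noindent{\bf Heat kernel noise.} Lemma~\ref{lem:heat} gives Theorem~\ref{thm:heat}.

\medskip\noindent{\bf Cayley-Mallows noise.} The product in Fact~\ref{fact:jm} gives an exact sampler. Suppose that the partial map $x_i\mapsto y_i$ has $c$ closed cycles. Its completions correspond to permutations of its $n-\ell$ paths, so $K(x,y)=q^c/(q+n-1)_\ell$. Lemmas~\ref{lem:mal} and~\ref{lem:like} give Theorem~\ref{thm:mal}.

\section{Lower bounds for symmetric and heat kernel noise}

Put $d=\lfloor\log k\rfloor+1$, so that $n\ge12d$. For $i\le d$, let $\tau_i$ swap the \emph{pair} $\{2i-1,2i\}$. Let $f_0$ and $f_1$ be uniform on the even and on the odd elements of the group generated by the $\tau_i$. Mixtures of this kind were used for the Kendall distance in \cite{LM,MW}. With $\alpha=\prod_i(1-\tau_i)/2$ we have
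\[\dtv(\K*f_0,\K*f_1)=\|\K\alpha\|_1 .\]

\subsection{Long cycles in the heat kernel}

Call $A\subseteq[n]$ \emph{good} if $|A|>n/3$ and $A$ contains at least $d/72$ pairs. Let $\cC_A$ be the uniform distribution on cyclic permutations of $A$.

\begin{lemma}\label{lem:hook}
If $A$ is good and $s\ge n$, then $\|\cC_A\cH_s\alpha\|_1^2\le2e^{-sd/(54n)}$.
\end{lemma}

\begin{proof}
Let $j=|A|$ and $\cH^A=\exp\big(s\binom n2^{-1}\sum_\tau(\tau-1)\big)$, where $\tau$ ranges over the transpositions inside $A$. The sum of all transpositions is central, so $\cH_s=\mathcal R\cH^A$, where $\mathcal R$ is the law of the walk on the other transpositions. Let $\alpha_A$ be the product of the factors of $\alpha$ for the pairs inside $A$. Since $\cH_s$ is central, $\|\cC_A\cH_s\alpha\|_1\le\|\cH^A\cC_A\alpha_A\|_1$.

We bound this by Fact~\ref{fact:hook}, applied to the symmetric group on $A$. Only hooks $\lambda=(j-i,1^i)$ contribute. On such a hook $\cC_A$ acts as $\pm1/\dim\lambda$, and $\alpha_A$ is an orthogonal projection. The contents sum to $\binom j2-ij$, so $\cH^A$ acts as $\exp(-sij/\binom n2)\le e^{-2si/(3n)}$.

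The hook occurs in the permutation module on $i$-tuples. If $i<d/72$, every $i$-tuple misses some pair inside $A$, so $\alpha_A$ annihilates that module. The squared norm is therefore at most $\sum_{i\ge d/72}e^{-4si/(3n)}\le2e^{-sd/(54n)}$.
\end{proof}

\begin{lemma}\label{lem:long}
Let $t_0=C_1n$ for a large absolute constant $C_1$. Then $\cH_{t_0}=\mathcal G+\mathcal F$, where $\mathcal F\ge0$ has mass at most $e^{-d/300}$ and $\mathcal G$ is a nonnegative combination of elements $\sigma\cC_A$ with $\sigma\in\Sy_n$ and $A$ good.
\end{lemma}

\begin{proof}
Run the walk, multiplying on the left, until it first has a cycle longer than $n/3$. We count splits and merges, following Berestycki \cite{Ber}. Before the stopping time, each step splits a cycle with probability at most $1/3$ and otherwise merges two cycles. Merges can exceed splits by at most $n-1$. So the walk makes $N\ge6n$ steps without stopping with probability $e^{-\Omega(N)}$. For large $C_1$ it stops by time $t_0$ except with probability $e^{-n}$.

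At the stopping time choose one of the long cycles uniformly, and let $A$ be its support. The construction is invariant under conjugation. So $A$ is uniform given its size. Given $A$, the stopping time and the other cycles, the chosen cycle has law $\cC_A$. The remaining steps multiply on the left and are independent of it.

Reveal in turn whether the items $1,\dots,2d$ lie in $A$. Each does with conditional probability at least $(n/3-2d)/n\ge1/6$. By Chernoff's inequality, $A$ fails to be good with probability at most $e^{-d/288}$. Finally, $e^{-d/288}+e^{-12d}\le e^{-d/300}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

(a) If the shuffled set contains a pair, then the uniform distribution on its permutations annihilates $\alpha$. Its complement is a random set of size at most $\mu n$, which meets all $d$ pairs with probability at most $(2\mu)^d\le k^{-\log(1/(2\mu))}$.

(b) Let $h(s)=\|\cH_s\alpha\|_1\le1$. For $s\ge t/2$, Lemmas~\ref{lem:hook} and~\ref{lem:long} give
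\[h(s+t_0)\le\sqrt2\,e^{-td/(216n)}+e^{-d/300}h(s).\]
Iterating $\lfloor t/(2t_0)\rfloor$ times gives $h(t)\le e^{-\Omega(td/n)}\le k^{-\Omega(t/n)}$ for $t\ge Cn$.

Both distributions are $1/(2k)$-heavy, and a learner with $\eps=1/(2k)$ and $\delta=1/3$ distinguishes them. This takes $\Omega(1/\|\K\alpha\|_1)$ samples.\qed

\appendix
\section{Background on representations of the symmetric group}\label{app}

The irreducible representations of $\Sy_n$ are indexed by Young diagrams $\lambda$ with $n$ boxes. The box in row $r$ and column $s$ has \emph{content} $s-r$. A class function acts as a scalar on each isotypic component.

\begin{fact}[Young's rule; see \cite{Sag}]\label{fact:young}
Consider the permutation module on ordered partitions of $[n]$ into blocks of sizes $\nu_1\ge\nu_2\ge\cdots$. It contains $\nu$, and each $\lambda$ that it contains has $\lambda_1+\dots+\lambda_r\ge\nu_1+\dots+\nu_r$ for all $r$.
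\end{fact}

\begin{fact}[\cite{Juc,OV}]\label{fact:jm}
The elements $Y_i=\sum_{w<i}(w\,i)$ commute, and $\sum_\pi q^{\mathrm{cycles}(\pi)}\pi=\prod_{i\le n}(q+Y_i)$. The representation $\lambda$ has a basis indexed by standard tableaux. On a basis vector, $Y_i$ acts as the content of the box containing $i$. The vector lies in the $\Sy_i$-isotypic component given by the boxes containing $1,\dots,i$.
\end{fact}

\begin{fact}\label{fact:oo}
Let $\widehat\cS_j(\lambda)$ be the eigenvalue of $\cS_j$ on $\lambda$. Then
\[\sum_{j=0}^n\frac{(n)_j}{(w)_{j+1}}\,\widehat\cS_j(\lambda)=\frac1{w-\lambda_1}\prod_{r\ge2}\frac{w+r-1}{w+r-1-\lambda_r}.\]
\end{fact}

Indeed, $\widehat\cS_j(\lambda)=\dim(\lambda/(j))/\dim\lambda$ by the branching rule \cite[Section~4]{DOS}. Okounkov and Olshanski \cite[formula (0.14) and Theorem~12.1]{OO} show that this ratio is $h^*_j(\lambda)/(n)_j$, where the complete shifted functions $h_j^*(\lambda)$ vanish for $j>n$ and satisfy
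\[\sum_{j\ge0}\frac{h^*_j(\lambda)}{(u)_j}=\prod_{r\ge1}\frac{u+r}{u+r-\lambda_r}.\]
Put $u=w-1$ and divide by $w$.

\begin{fact}[Plancherel and Murnaghan-Nakayama; see \cite{Dia,Sag}]\label{fact:hook}
Let $h$ be a function on $\Sy_j$, and let $\widehat h(\lambda)$ be its image in the unitary irreducible representation $\lambda$. Then $\|h\|_1^2\le j!\,\|h\|_2^2=\sum_\lambda\dim\lambda\,\|\widehat h(\lambda)\|_{\mathrm F}^2$. The character of $\lambda$ at a $j$-cycle is $\pm1$ if $\lambda$ is a hook and $0$ otherwise.
\end{fact}

\begin{thebibliography}{DRWY12}
\bibitem[ABSV14]{ABSV} P.~Awasthi, A.~Blum, O.~Sheffet and A.~Vijayaraghavan. Learning mixtures of ranking models. \emph{NIPS}, 2014.
\bibitem[Ber11]{Ber} N.~Berestycki. Emergence of giant cycles and slowdown transition in random transpositions and $k$-cycles. \emph{Electron. J. Probab.} 16, 2011. arXiv:1004.3530.
\bibitem[Dia88]{Dia} P.~Diaconis. \emph{Group Representations in Probability and Statistics}. IMS, 1988.
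\bibitem[DOS18]{DOS} A.~De, R.~O'Donnell and R.~A.~Servedio. Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216. Conference version: Learning sparse mixtures of permutations from noisy information, \emph{COLT} 2021, PMLR 134:1429--1466.
\bibitem[DRWY12]{DRWY} Z.~Dvir, A.~Rao, A.~Wigderson and A.~Yehudayoff. Restriction access. \emph{ITCS}, 2012.
\bibitem[DST16]{DST} A.~De, M.~Saks and S.~Tang. Noisy population recovery in polynomial time. \emph{FOCS}, 2016. arXiv:1602.07616.
\bibitem[Juc74]{Juc} A.-A.~A.~Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep. Math. Phys.} 5, 1974.
\bibitem[LM18]{LM} A.~Liu and A.~Moitra. Efficiently learning mixtures of Mallows models. \emph{FOCS}, 2018.
\bibitem[LZ15]{LZ} S.~Lovett and J.~Zhang. Improved noisy population recovery, and reverse Bonami-Beckner inequality for sparse functions. \emph{STOC}, 2015.
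\bibitem[MW22]{MW} C.~Mao and Y.~Wu. Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments. \emph{Ann. Statist.} 50, 2022. arXiv:2009.06784.
\bibitem[OO98]{OO} A.~Okounkov and G.~Olshanski. Shifted Schur functions. \emph{St. Petersburg Math. J.} 9:239--300, 1998. arXiv:q-alg/9605042.
\bibitem[OV96]{OV} A.~Okounkov and A.~Vershik. A new approach to representation theory of symmetric groups. \emph{Selecta Math.} 2, 1996.
\bibitem[Sag01]{Sag} B.~Sagan. \emph{The Symmetric Group}, second edition. Springer, 2001.
\bibitem[WY12]{WY} A.~Wigderson and A.~Yehudayoff. Population recovery and partial identification. \emph{FOCS}, 2012.
\end{thebibliography}

\end{document}
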